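\documentclass{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\KL}{\mathrm{KL}}

\title{Collective Deconvolution with Unknown Error Distribution:\\ The Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collective deconvolution asks for the distributions of $m$ signals, given a noisy $m\times n$ matrix whose rows are increasing functions of a hidden column feature and whose entries are each seen with probability $p$. Shah and Song bounded the squared error by $(\log np)^{-2/\beta}$ for symmetric supersmooth noise of order $\beta$, and conjectured a polynomial rate. We determine the minimax risk up to constant factors, in both $L^2$ and $L^\infty$, whenever $m\ge2$, $mp\ge1$ and $\log m\le(np)^{1/3}$. Every row may have its own unknown sub-Gaussian noise law. For $mp\ge\log np$, the squared $L^2$ risk has order $(np)^{-2/3}+1/\big(mp\log(e+np/(mp)^{3/2})\big)$, which tells exactly when the conjecture holds. For bounded $mp$ and $m\ge\log np$, it has order $(\log\log\log np/\log np)^2$. The lower bounds hold for known Gaussian noise, and the estimator runs in polynomial time once $m\ge(\log np)^{3/4}$.
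\end{abstract}

\tableofcontents

\section{Introduction}

In deconvolution one observes copies of $Z=X+\xi$ and wants the distribution of $X$. When the noise $\xi$ is as smooth as a Gaussian, the error decays only logarithmically in the sample size. When the law of $\xi$ is unknown, further structure is needed even to identify the target.

Shah and Song \cite{SS} obtain such structure from a matrix. There are $m$ signals $X_i=g_i(U)$, all increasing in one hidden variable $U$. Each of $n$ columns carries a fresh copy of $U$ and reveals each noisy signal with probability $p$. Repeated measurements correspond to $g_1=\dots=g_m$. Their main theorem bounds the uniform error in the distribution function $F_i$ of $X_i$ by $O((\log np)^{-1/\beta})$. It assumes a common symmetric noise law with characteristic function of order $e^{-\gamma|t|^\beta}$, and its probability bound is informative for $mp>8\log n$. They conjecture that the squared $L^2$ risk can be lowered to $O((\log(np)/np)^{2/3})$.

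This paper finds the optimal rate. The number of observations per column, which does not enter the rate in \cite{SS} or the conjectured one, turns out to govern the answer over most of the parameter range.

\subsection{Our Contribution}

Theorems \ref{thm:upper} and \ref{thm:lower} give matching upper and lower bounds through a single formula. Table \ref{tab} lists its main cases. No logarithmic factor is lost, including at the transitions between the cases. We drop the symmetry of the noise, every condition on its characteristic function, and the requirement that the rows share a noise law. One observation per column on average is enough, and a given pair of rows need not ever be observed together.

\begin{table}[ht]
\centering
\caption{Minimax order of $\E\max_i\|\hat F_i-F_i\|_{2}^2$, with $N=np$. The bound in \cite{SS} is $(\log N)^{-2/\beta}$.}
\label{tab}
\begin{tabular}{ll}
\toprule
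Regime & Minimax risk\\
\midrule
$mp\ge N^{2/3}$ & $N^{-2/3}$\\
$\log N\le mp\le N^{2/3}$ & $1/\big(mp\,\log(e+N/(mp)^{3/2})\big)$\\
$1\le mp\le\log N\le m$ & $\big(\log\log(e^e+\frac{\log N}{mp})/\log N\big)^2$\\
$mp\ge1$, \ $2\le m\le(\log N)^{3/4}$ & $(\log\log N/\log N)^2$\\
\bottomrule
\end{tabular}
\end{table}

The estimator builds a statistic of a column whose conditional mean is nearly a step function of $U$. The step can be much sharper than the accuracy with which $U$ itself can be located. Three facts make this possible. First, columns with large entries have $U$ near $1$, so they display each noise law up to a small contamination. Second, averaging over $k$ rows shrinks this contamination by a factor $\sqrt k$. Third, the same holds for the error of a rough pilot estimate, which is needed because different columns reveal different rows.

\subsection{Related Work}

\subsubsection{Deconvolution}
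The classical rates are due to Fan \cite{Fan}, and repeated measurements are treated in \cite{DHM}. For compactly supported signals, Meister \cite{Mei} used polynomial continuation of the characteristic function, which leads to powers of $\log\log n/\log n$; see also \cite{WY}. Gassiat, Le Corff and Leh\'ericy \cite{GLL} showed that two dependent signal coordinates allow deconvolution under entirely unknown noise, and \cite{CGL1,CGL2} develop this for singular signals and for repeated measurements. The last line of Table \ref{tab} has the form familiar from these works, and our proof of it starts from the cross-multiplication identity of \cite{GLL}.

The closest results for growing replication concern a single distribution. Durot and Mukherjee \cite{DM} study Wasserstein deconvolution with known noise of vanishing scale. With $t$ identically distributed measurements on each of $n$ subjects, the error $(t\log n)^{-1/2}$ appears for binomial mixtures in \cite{VKVK} and for measurements of bounded variance in \cite{Liu}; smooth binomial mixtures are treated in \cite{LK}. We take from this literature the use of unbiased polynomial estimates and of moment matching. In our problem the measurements in a column have different unknown mean functions, and all $m$ of them must be recovered.

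\subsubsection{Isotonic Regression}
One row alone, with known noise, is close to the uncoupled isotonic regression of Rigollet and Weed \cite{RW}. Regressing one row on a score formed from the others is standard in item response theory \cite{Ram}. Our final step is a ratio of deconvolved averages, as in errors-in-variables regression \cite{FT}. Learning the noise at an extreme of the hidden variable resembles identification at infinity in econometrics \cite{Cha}.

\subsubsection{Matrix Estimation and Statistical Seriation}
Rates for a monotone matrix under an unknown permutation are given in \cite{FMR,PCV}, and \cite{FMR} motivated the conjecture. Those losses charge for the position of every column. We estimate only the row distributions, which permits a smaller error.

\section{Problem Setup}

\subsection{Model: the Latent Variable Model}
Fix $\sigma,D,L>0$ and $0<l<\min(L,2D)$. Let $\mathcal G$ be the class of functions $[0,1]\to[-D,D]$ whose difference quotients lie in $[l,L]$. The latent function $g$ is measurable, with $g(x,\cdot)\in\mathcal G$ for every $x$. The features $\theta_1,\dots,\theta_m,U_1,\dots,U_n$ are uniform on $[0,1]$. Put $g_i=g(\theta_i,\cdot)$ and
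\[
Z_{ij}=g_i(U_j)+\xi_{ij}.
\]
We see a mask $M_{ij}\sim\mathrm{Bernoulli}(p)$, and we see $Z_{ij}$ when $M_{ij}=1$. The law of $\xi_{ij}$ is unknown, depends only on $i$, and satisfies $\E e^{t\xi_{ij}}\le e^{\sigma^2t^2/2}$ for all real $t$. In particular it is centered. All features, masks and errors are independent.

Write $N=np$ and $\lambda=\log N$. Constants $c,C,N_0$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $(l,L,D,\sigma)$. Throughout we assume
\begin{equation}\label{eq:A}
m\ge2,\qquad mp\ge1,\qquad N\ge N_0,\qquad \log m\le N^{1/3}.
\end{equation}
Every $o(1)$ is uniform under \eqref{eq:A} as $N\to\infty$, and we enlarge $N_0$ when needed.

\subsection{Problem Statement}
Let $F_i$ be the distribution function of $g_i(U)$ for fixed $\theta_i$. It is $1/l$-Lipschitz. With $\|\cdot\|_q$ the norm of $L^q[-D,D]$, set
\[
\Risk_q=\inf_{\hat F}\ \sup\ \E\max_{i\le m}\|\hat F_i-F_i\|_q^2,\qquad q\in\{2,\infty\}.
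\]
The supremum is over $g$ and the noise laws. Estimators may be randomized and may use $p,l,L,D,\sigma$. The following is the first question of \cite{SS}, posed for both norms.

\begin{question}
What is the order of $\Risk_q$, and can it be attained in polynomial time?
\end{question}

\section{Algorithm}

We distinguish two scenarios. The first contains every $(m,n,p)$ for which the risk bound of \cite{SS} is informative.

\subsection{Scenario 1: Many Rows, $m\ge\lambda^{3/4}$}

\paragraph{Notation.} Split the rows into halves of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$. When row $i$ is considered, $I$ denotes the half that does not contain $i$. Take four disjoint blocks of $n'=\lfloor n/4\rfloor$ columns. We omit the index of a generic column, and for a column statistic $Y$ we write
\[
\hat E_{s,i}[Y]=\frac1{n'p}\sum_{j\in\text{block }s}M_{ij}Y_j .
\]
Let $\chi_k$ indicate that the column has at least $k$ observed entries in $I$, and let $\pi_k=\E\chi_k$. If $\chi_k=1$, choose a uniformly random $k$-subset $B_k$ of these observed rows. Given $\chi_k=1$, the set $B_k$ is uniform among the $k$-subsets of $I$ and independent of $U$ and the noise. Any undefined quantity is set to zero.

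With $K$ and $\Delta(\nu_q)$ from Section \ref{sec:key}, the parameters are
\[
T=\lceil\lambda^{7/10}\rceil,\quad d_0=\lceil\lambda^{2/3}\rceil,\quad k=\lfloor K/100\rfloor,\quad d=\lfloor c_1/\Delta(\nu_q)\rfloor,\quad J=\lfloor c_2d\rfloor .
\]
The proofs fix the tuning constants in the order $c_3,C_3,C_4,C_5,c_1,c_2$.

\paragraph{A corrected threshold.} Let $D_1=2D+1$ and $b=8D_1$. For any integer $d\ge4$, let $r$ be the largest odd integer with $4r\le d$, and define the Jackson-type kernel and step
\[
\mathcal K(x)=\Big(\frac{\sin(r\arcsin(x/b))}{x}\Big)^4,\qquad Q_d(x)=\int_x^{b/2}\mathcal K\Big/\int_{-b/2}^{b/2}\mathcal K .
\]
Since $\sin(r\arcsin y)$ is an odd Chebyshev polynomial up to sign, $Q_d$ is a polynomial of degree at most $d$. Given power series $\hat\kappa_a$ and a set $B$ of rows, put $\partial=\mathrm d/\mathrm dx$ and
\[
P_{B,d}=\exp\Big(-\sum_{a\in B}\hat\kappa_a(\partial/|B|)\Big)Q_d,\qquad
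S_{B,d}(x)=\begin{cases}P_{B,d}(x),&|x|\le R,\\ \ind{x\le0},&|x|>R.\end{cases}
\]
Here $R=2D_1$ if $d\le c_3|B|$, and $R=C_3(1+d/|B|)$ otherwise. Only the coefficients of $\hat\kappa_a$ up to degree $d$ are used.

\begin{algo}\label{alg:1}\leavevmode
\begin{enumerate}
\item \emph{Noise.} For each $i$, let $\omega=\chi_T\prod_{a\in B_T}(1+e^{-Z_a})^{-1}$ and
$\hat H_i(s)=\hat E_{1,i}[\omega\, e^{sZ_i}\ind{|Z_i|\le\lambda^{3/4}}]$.
Let $\hat\kappa_i$ be the Taylor series of $\log\hat H_i$ at $0$ without its constant and linear terms.
\item \emph{Pilot.} On the grid $\{-D+2Dt/d_0:0\le t\le d_0\}$ compute $\tilde F_i(z)=\hat E_{2,i}[S_{\{i\},d_0}(Z_i-z)]$. For $v\in[0,1]$, let $v'$ be its projection on $[2C_4/d_0,1-2C_4/d_0]$. Let $\tilde g_i(v)$ be the first grid point with $\tilde F_i(z)\ge v'$.
\item \emph{Calibration.} For each half $I$, consider the pairs $\eta=(v,y)$ with $v\in d_0^{-1}\mathbb Z\cap[0,1]$, $y\in d^{-1}\mathbb Z$ and $|y|\le C_5/d_0$. Put
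\[
Y_\eta=\frac{\chi_k}{\pi_k}\,S_{B_k,d}\Big(\frac1k\sum_{a\in B_k}\big(Z_a-\tilde g_a(v)\big)-y\Big).
\]
Let $\hat u_\eta$ be the mean of $Y_\eta$ over block 3. For $1\le t\le J-1$ choose $\eta_t$ to minimize $|\hat u_\eta-t/J|$. For $1\le t\le J-2$ set $W_t=Y_{\eta_{t+1}}-Y_{\eta_t}$.
\item \emph{Regression.} Let $\hat g_{it}$ be $\hat E_{4,i}[Z_iW_t]/\hat E_{4,i}[W_t]$, projected on $[-D,D]$. For $u\in[0,1]$ set $\hat g_i(u)=\hat g_{it}$, where $t\in\{1,\dots,J-2\}$ is nearest to $Ju$. Output $\hat F_i(z)=\mathrm{Leb}\{u:\hat g_i(u)\le z\}$.
\end{enumerate}
\end{algo}

The number of arithmetic operations and elementary function evaluations is polynomial in $m$ and $n$.

\subsection{Scenario 2: Few Rows, $m<\lambda^{3/4}$}

Now $p>1/\lambda$, so any two rows overlap often. A \emph{pair model} consists of two functions in $\mathcal G$ and two admissible noise laws. Its moments are the numbers $\E Z_1^aZ_2^b$ with $a+b\le r$, where here $r=\lfloor\lambda/(50\log\lambda)\rfloor$. Fix a sequence of pair models whose moment vectors are dense among those of all pair models.

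\begin{algo}\label{alg:2}
For each $i$, pick a row $i'\ne i$ and compute $(np^2)^{-1}\sum_jM_{ij}M_{i'j}Z_{ij}^aZ_{i'j}^b$ for $a+b\le r$. Take the first pair model in the sequence whose moments are all within $2N^{-1/8}$ of these values. Output the distribution function of its first signal, or $0$ if there is no such model.
\end{algo}

We make no claim about the running time of Algorithm \ref{alg:2}.

\section{Main Results}

\subsection{Definitions of Key Quantities}\label{sec:key}
The effective sample sizes and the effective column height are
\[
\nu_2=N,\qquad \nu_\infty=\frac N{\log(mN)},\qquad K=\min\Big\{m,\ mp+\frac{\lambda}{\log(e+\lambda/(mp))}\Big\}.
\]
One may think of $K$ as the number of entries in the fullest of $N$ columns. For $\nu\in\{\nu_2,\nu_\infty\}$ define
\begin{equation}\label{eq:rate}
\Lambda=\log\Big(e+\frac{\nu}{K^{3/2}}\Big),\qquad d_*=\frac{\Lambda}{\log(1+\sqrt{\Lambda/K})},\qquad \Delta(\nu)=\nu^{-1/3}+\frac1{d_*}.
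\end{equation}
By \eqref{eq:A}, $N^{2/3}/2\le\nu\le N$, $K\ge1$ and $1\le\Lambda\le2\lambda$. The inequalities $y/(1+y)\le\log(1+y)\le y$ give
\begin{equation}\label{eq:dstar}
\sqrt{\Lambda K}\le d_*\le\Lambda+\sqrt{\Lambda K}.
\end{equation}
If $K<\nu^{2/3}$, then $e^\Lambda\le4\nu K^{-3/2}$. Since $d_*\le2\Lambda\sqrt K$, we obtain
\begin{equation}\label{eq:cases}
\begin{aligned}
K\ge\nu^{2/3}&\ \Longrightarrow\ \Lambda\le2\ \text{ and }\ \Delta(\nu)\asymp\nu^{-1/3},\\
K<\nu^{2/3}&\ \Longrightarrow\ e^{\Lambda/6}d_*\le C\nu^{1/3}\ \text{ and }\ \Delta(\nu)\asymp1/d_* .
\end{aligned}
\end{equation}

\subsection{Theorem Statements}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:A} and let $q\in\{2,\infty\}$. For all fixed $g_1,\dots,g_m\in\mathcal G$ and all admissible noise laws, the output of Algorithm \ref{alg:1} in Scenario 1, or of Algorithm \ref{alg:2} in Scenario 2, satisfies
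\[
\Pb\Big(\max_{i\le m}\|\hat F_i-F_i\|_q>C\Delta(\nu_q)\Big)\le N^{-2/3}.
\]
\end{theorem}

The proof occupies Appendices \ref{app:A}--\ref{app:C}. The next theorem is proved in Section \ref{sec:lower}.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:A}, let $q\in\{2,\infty\}$, and let all errors have the known law $\mathcal N(0,\sigma^2)$. Every estimator satisfies
\[
\sup_g\ \E\max_{i\le m}\|\hat F_i-F_i\|_q^2\ge c\,\Delta(\nu_q)^2 .
\]
\end{theorem}

\subsection{Implications}

\subsubsection{On Deconvolution}
\begin{corollary}\label{cor:rate}
Under \eqref{eq:A}, $\Risk_2\asymp\Delta(N)^2$ and $\Risk_\infty\asymp\Delta(N/\log(mN))^2$.
\end{corollary}
\begin{proof}
Our estimators have bounded loss, and $N^{-2/3}\le\Delta(\nu_q)^2$. Apply Theorem \ref{thm:upper} conditionally on the row features, and then Theorem \ref{thm:lower}.
\end{proof}

Table \ref{tab} follows by substitution. If $mp\ge\lambda$, then $K\asymp mp$ and $d_*^2\asymp K\Lambda$. If $mp\le\lambda\le m$, then $\Lambda\asymp\lambda$ and $\Lambda/K\asymp\log(e+\lambda/(mp))$. If $m\le\lambda^{3/4}$, then $d_*\asymp\lambda/\log\lambda$.

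\subsubsection{On the Conjectured Rate}
\begin{corollary}
Along any sequence satisfying \eqref{eq:A} with $N\to\infty$, the conjectured bound $\Risk_2\lesssim(\log N/N)^{2/3}$ holds if and only if
\[
mp\gtrsim\frac{(N/\log N)^{2/3}}{\log\log N}.
\]
The same is true when the noise is known and Gaussian.
\end{corollary}
\begin{proof}
The bound is equivalent to $d_*^2\gtrsim(N/\lambda)^{2/3}$. Either of the two conditions forces $K\asymp mp\ge\lambda$, and then $d_*^2\asymp K\Lambda$. With $K=x(N/\lambda)^{2/3}$, the bound becomes $x\log(e+\lambda x^{-3/2})\gtrsim1$. This is equivalent to $x\gtrsim1/\log\lambda$.
\end{proof}

\section{Lower Bound on the Estimation Error}\label{sec:lower}

We perturb one row by an oscillation whose sign cannot be read from low-order moments. For an integer $s\ge1$, put $r=2s+2$ and
\[
\varphi(x)=(1-x^2)\sin(r\arccos x),\qquad x\in[-1,1].
\]
Then $\varphi(\pm1)=0$, $|\varphi|\le1$, $|\varphi'|\le3r$ and $\int\varphi^2\ge c$. Moreover,
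\begin{equation}\label{eq:orth}
\int_{-1}^1x^a\varphi(x)^b\,dx=0\qquad\text{if $b$ is odd and $a+b\le s$.}
\end{equation}
Indeed, the integral equals $\frac12\int_{-\pi}^\pi(\cos^at\,\sin^{2b+1}t)\sin^b(rt)\,dt$. The first factor has degree $a+2b+1<r$, and the frequencies of the second are odd multiples of $r$.

\subsection{Support Lemma to Control the Divergence}
The following is an instance of the standard moment comparison for Gaussian mixtures; see \cite{WY}.

\begin{lemma}\label{lem:KL}
Let $X$ be uniform on $[-1,1]$, let $z$ be a vector, $z_1$ a unit vector, and $\delta>0$. For $\tau\in\{-1,0,1\}$, let $P_\tau$ be the law of $\mu_\tau=Xz+\tau\delta\varphi(X)z_1$ plus an independent standard Gaussian vector. Then $\KL(P_1\|P_\tau)\le2\delta^2$. If $R\ge\max(1,|z|+\delta)$ and $s\ge22R^2$, then also
\[
\KL(P_1\|P_{-1})\le4\delta^2(18R^2/s)^s,\qquad \KL(P_1\|P_0)\le4\delta^2(18R^2/s)^s+\delta^4e^{17R^2}.
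\]
\end{lemma}
\begin{proof}
The first bound follows by revealing $X$. The density of $P_\tau$ with respect to the standard Gaussian law $\gamma$ is $f_\tau(x)=\E e^{\mu_\tau\cdot x-|\mu_\tau|^2/2}$. As $\E\mu_\tau=0$, Jensen's inequality gives $f_\tau\ge e^{-R^2/2}$. Also $\int f_\tau f_{\tau'}\,d\gamma=\E e^{\mu_\tau\cdot\mu'_{\tau'}}$, where $\mu'$ is an independent copy. Bounding $\KL$ by $\chi^2$ and expanding the exponential,
\[
\KL(P_1\|P_\tau)\le e^{R^2/2}\sum_{h\ge1}\frac{|\E\mu_1^{\otimes h}-\E\mu_\tau^{\otimes h}|^2}{h!}.
\]
Each tensor difference has norm at most $2h\delta R^{h}$. So the terms with $h>s$ contribute at most $4\delta^2e^{R^2/2}\sum_{h>s}(4eR^2/s)^h\le4\delta^2(18R^2/s)^s$.

For $h\le s$, the polynomial $t\mapsto\E(Xz+t\varphi(X)z_1)^{\otimes h}$ is even by \eqref{eq:orth}. The difference therefore vanishes for $\tau=-1$. For $\tau=0$, Taylor's formula bounds it by $h^2\delta^2R^h$. Sum these terms using $h^4\le16^h$.
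\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:lower}}

\paragraph{Reduction to one perturbed row.} Let $g_0(u)=l_0(u-\frac12)$, where $l_0=(l+\min(L,2D))/2$. Consider $g(x,\cdot)=g_0+f\,\ind{x\le1/m}$. With probability $(1-1/m)^{m-1}\ge1/e$, exactly one row $i^*$ has $\theta_i\le1/m$, and $i^*$ is then uniform. This event does not depend on $f$. It therefore suffices to bound the risk when a uniformly chosen row is $g_0+f$ and all others are $g_0$.

Partition $[0,1]$ into intervals $\Omega$ of length $w$, with centers $u_\Omega$. Set
\[
f_\Omega(u)=\epsilon\,\varphi\big(2(u-u_\Omega)/w\big)\ind{u\in\Omega},\qquad \epsilon=c_*w/r .
\]
For small $c_*$, every $f=\sum_\Omega\tau_\Omega f_\Omega$ with $\tau_\Omega\in\{-1,0,1\}$ has $g_0+f\in\mathcal G$. Each such function maps $\Omega$ onto $g_0(\Omega)$, and its inverse $F_f$ depends there only on $\tau_\Omega$. The Lipschitz bound gives $|F_f-F_{\tilde f}|(g_0(u)+f(u))\ge|f(u)-\tilde f(u)|/L$. Hence changing $\tau_\Omega$ changes $F_f$ on $g_0(\Omega)$ by at least $cw\epsilon^2$ in squared $L^2$ norm, and by at least $c\epsilon$ in uniform norm.

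\paragraph{Divergence of the data.} Fix $i^*$ and compare $\tau_\Omega=1$ with $\tau_\Omega=\tau$, keeping the other coefficients fixed. Reveal the mask and the interval containing each $U_j$. Only columns with $M_{i^*j}=1$ and $U_j\in\Omega$ contribute. Suppose such a column has $k'$ other observed entries. After centering and division by $\sigma$, it has the law $P_\tau$ of Lemma \ref{lem:KL}, with $\delta=\epsilon/\sigma$ and $|z|=l_0w\sqrt{k'+1}/(2\sigma)$. The divergence $\mathcal D_\tau$ between the two laws of the data thus satisfies
\[
\mathcal D_\tau\le Nw\,\E_{k'}\KL(P_1\|P_\tau),\qquad k'\sim\mathrm{Bin}(m-1,p).
\]
We have $\Pb(k'>8K)\le1/N$. This is trivial if $K=m$. Otherwise put $t=\lambda/(mp)$. Then $eK/(mp)\ge\sqrt{e+t}$, and the Chernoff bound gives
\[
\Pb(k'>8K)\le\Big(\frac{emp}{8K}\Big)^{8K}\le e^{-4K\log(e+t)}\le N^{-4}.
\]
We now choose $w$ and $s$ so that
\begin{equation}\label{eq:goal}
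\epsilon\asymp c_*\Delta(\nu),\qquad \mathcal D_{-1}\le Cc_*^2N/\nu,\qquad\text{and}\qquad \mathcal D_0\le Cc_*^2N/\nu\ \text{ if }K>\sqrt\nu .
\end{equation}
If $K\ge\nu^{2/3}$, take $1/w=\lceil\nu^{1/3}\rceil$ and $s=1$, and use the bound $2\delta^2$.

If $K<\nu^{2/3}$, put $y=\Lambda/K$. For a large constant $A$ take
\[
1/w=\lceil A/\sqrt y\,\rceil,\qquad s=\lceil A\Lambda/\log(e+y)\rceil .
\]
Then $w/r\asymp\min(1,\sqrt y)\log(e+y)/\Lambda\asymp1/d_*\asymp\Delta(\nu)$. For $k'\le8K$ we may use $R^2=1+C\min(K,\Lambda/A^2)$. This is at most $C\Lambda/(e+y)$, with $C$ independent of $A\ge1$. For large $A$ we get $s\ge22R^2\sqrt{e+y}$, and so $(18R^2/s)^s\le e^{-A\Lambda/2}\le e^{-2\Lambda}$. Also $w\epsilon^2\le c_*^2y^{3/2}\le c_*^2\Lambda^{3/2}e^\Lambda/\nu$. Therefore
\[
\mathcal D_{-1}\le CNw\epsilon^2(e^{-2\Lambda}+1/N)\le Cc_*^2N/\nu .
\]
The bound for $\mathcal D_0$ has the extra term $CNw\epsilon^4e^{17R^2}$. If $K>\sqrt\nu$, then $w\epsilon^4\le c_*^4\Lambda^{5/2}\nu^{-5/4}$. For large $A$ we also have $e^{17R^2}\le C\nu^{1/8}$. This proves \eqref{eq:goal}.

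\paragraph{The case $q=2$.} Take $\nu=N$, reveal $i^*$, and let the $\tau_\Omega$ be independent uniform signs. For small $c_*$, Pinsker's inequality bounds the total variation between neighboring sign patterns by $1/2$. Assouad's lemma \cite[Section 2.7]{Tsy} gives risk at least $c\,w^{-1}\cdot w\epsilon^2\ge c\Delta(N)^2$.

\paragraph{The case $q=\infty$.} If $K\le\sqrt{\nu_\infty}$, then $\Lambda\asymp\lambda$ for both values of $\nu$, so $\Delta(\nu_\infty)\asymp\Delta(N)$ by \eqref{eq:cases}. The previous case then applies, because $\|\cdot\|_2^2\le2D\|\cdot\|_\infty^2$.

Otherwise $m\ge K\ge N^{1/4}$. Take $\nu=\nu_\infty$ and $f=f_\Omega$ for one fixed $\Omega$. The $m$ choices of $i^*$ are $c\epsilon$-separated in the metric $\max_i\|\cdot\|_\infty$. Each has divergence at most $Cc_*^2\log(mN)\le Cc_*^2\log m$ from the unperturbed model. By Fano's inequality, any guess of $i^*$ is wrong with probability at least $1-Cc_*^2-\log2/\log m\ge1/2$. The risk is thus at least $c\Delta(\nu_\infty)^2$. \qed

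\section{Discussion}

\subsection{Summary of the Results}
Formula \eqref{eq:rate} gives the minimax rate over unknown sub-Gaussian noise, and known Gaussian noise is already a hardest case. The ranges $mp<1$ and $\log m>N^{1/3}$ are not covered, and we have not given an efficient algorithm for Scenario 2. The constants, in particular $N_0$, are not meant for practical use.

\subsection{Interpretation of the Results}
For $mp\ge\lambda$, our risk is $o(\lambda^{-2/\beta})$ as soon as $mp/\lambda^{2/\beta-1}\to\infty$. For $\beta>1$, which includes Gaussian noise, this covers the whole range of \cite{SS}. For $\beta<1$ and $mp=o(\lambda^{2/\beta-1})$, the bound stated there is smaller than ours. This is compatible with Theorem \ref{thm:lower}, since that noise class contains no Gaussian law. We do not determine its minimax rate.

A lower bound $\lambda^{-2/\beta}$ for estimators that treat rows separately is also stated in \cite{SS}. It is imported from a class of densities without bounded support, and it does not transfer to this model when $\beta>1$. With the true $\kappa_i$ in place of $\hat\kappa_i$, the proof of Lemma \ref{lem:step} needs no upper bound on $d$. The estimate $\tilde F_i$ of Step 2, with degree $c\lambda/\log\lambda$, then has error $O(\log\lambda/\lambda)$, in line with \cite{Mei,RW}.

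\subsection{Connection to Statistical Seriation}
The route suggested in \cite{SS} is to denoise the matrix and take empirical distributions. Under Gaussian noise, a typical column locates its feature only to squared error about $1/(mp)$. Algorithm \ref{alg:1} never estimates the features. For $\lambda\le mp\le N^{2/3-\varepsilon}$ with fixed $\varepsilon>0$, its risk is smaller than $1/(mp)$ by a factor of order $\log N$.

\appendix

\section{Prelude to the Proof of Theorem \ref{thm:upper}: Removing the Unknown Noise}\label{app:A}

Appendices \ref{app:A} and \ref{app:B} concern Scenario 1. Facts (F1)--(F3) are stated in Appendix \ref{app:D}. We write $\br x=1+|x|$, $\kappa_i(s)=\log\E e^{s\xi_i}$, and $[s^h]f$ for a Taylor coefficient. Put $x_0=3\log(mN)\le6N^{1/3}$.

\subsection{Support Lemma to Control $\hat\kappa_i$}

\begin{lemma}\label{lem:noise}
With probability $1-O(N^{-2})$, for all $i$ and all $h\ge2$,
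\[
|[s^h](\hat\kappa_i-\kappa_i)|\le(C/T)^h+C^hN^{-1/4},\qquad |[s^h]\hat\kappa_i|\le C^h .
\]
\end{lemma}
\begin{proof}
Let $f_a(u)=\E(1+e^{-g_a(u)-\xi_a})^{-1}$. Since $\Pb(|\xi_a|\le2\sigma)\ge3/4$, we have $c\le f_a\le1$ and $f_a(v)-f_a(u)\ge c(v-u)$ for $v\ge u$. So $\log f_a$ also increases at rate at least $c$. The function $\bar\omega(u)=\E[\omega\mid U=u]$ is $\pi_T$ times an average of products of $T$ such functions. Hence
\[
\bar\omega(u-t)\le e^{-cTt}\bar\omega(u)\quad(0\le t\le u),\qquad \E\omega\ge\pi_Tc^T .
\]
For any $k\le m/6$, the half $I$ contains $k$ disjoint groups of at least $m/(6k)$ rows. Asking for an observation in each group, and using $1-e^{-y}\ge y/(1+y)$, gives
\begin{equation}\label{eq:pi}
\pi_k\ge\big(1+6k/(mp)\big)^{-k}.
\end{equation}
Thus $\E\omega\ge(c/T)^T=N^{-o(1)}$.

Let $U'$ have density $\bar\omega/\E\omega$. Integrating the inequality for $\bar\omega$ shows that $\Pb(U'<1-t)\le e^{-cTt}$. So $\zeta=g_i(U')-g_i(1)$ satisfies $|\E e^{s\zeta}-1|\le1/2$ for complex $|s|\le cT$. Cauchy's estimate gives $|[s^h]\log\E e^{s\zeta}|\le(C/T)^h$. The same argument on a disc of constant radius gives $|[s^h]\kappa_i|\le C^h$. Because $i\notin I$,
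\[
H_i(s):=\E[\omega e^{sZ_i}]=\E\omega\cdot e^{sg_i(1)}\cdot\E e^{s\zeta}\cdot\E e^{s\xi_i},
\]
and $|H_i(s)|\ge N^{-o(1)}$ for $|s|\le c$.

Put $R_0=\lambda^{3/4}$. For each $h\ge0$, apply (F1) with $x=x_0+h$ to $\omega Z_i^h\ind{|Z_i|\le R_0}$. With probability $1-O(N^{-2})$, the deviations are at most $C(1+h)R_0^hN^{-1/3}$ for all $i$ and $h$. Divide by $h!$ and sum. The truncation costs $\E e^{|Z_i|}\ind{|Z_i|>R_0}\le1/N$, so $\sup_{|s|\le1}|\hat H_i-H_i|\le N^{-1/3+o(1)}$. Hence $|\log(\hat H_i/H_i)|\le N^{-1/4}$ on $|s|\le c$. Cauchy's estimate and the factorization of $H_i$ give the first claim, and the second follows from it.
\end{proof}

From now on we condition on block 1 and assume that these bounds hold.

\subsection{Support Lemma to Control $S_{B,d}$}

In this subsection $k$ and $d$ are generic. Put $\psi=d\log(1+d/k)$. Then $\psi\le d^2/k$ and $1+d^2/k\le e^\psi$. Also $\psi\asymp d^2/k$ when $d\le k$, and $\psi\asymp d\log(e+d/k)$ when $d/k$ is bounded below by a positive constant.

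\begin{lemma}\label{lem:step}
There are constants $c_3,C_3,c,C,C_1$ with the following property. Let $|B|=k$, $4\le d\le d_0\sqrt k$ and $\psi\le c\lambda$. Let $\bar\xi=k^{-1}\sum_{a\in B}\xi_a$ be the mean error in a new column. Then
\begin{align}
|S_{B,d}(x)-\ind{x\le0}|&\le Ce^{C_1\psi}\br{dx}^{-3}&&(x\in\R),\label{eq:S1}\\
|\E S_{B,d}(x+\bar\xi)-\ind{x\le0}|&\le C\br{dx}^{-3}&&(|x|\le D_1).\label{eq:S2}
\end{align}
\end{lemma}
\begin{proof}
\emph{Derivatives of $Q_d$.} On the complex disc $|y|\le1/2$ we have $|\arcsin y|\le2|y|$ and $|\Im\arcsin y|\le2|\Im y|$. Also $|\sin z|\le\min(1,|z|)e^{|\Im z|}$ and $\int_{-b/2}^{b/2}\mathcal K\ge cd^3$. Hence
\[
|Q_d'(z)|\le Cd\,\br{dz}^{-4}e^{Cd|\Im z|}\qquad(|z|\le b/2).
\]
Let $x$ be real with $|x|\le2D_1=b/4$. Integration gives $|Q_d(x)-\ind{x\le0}|\le C\br{dx}^{-3}$. For $1\le h\le d$, Cauchy's estimate on the circle of radius $h/d$ around $x$ gives
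\[
|Q_d^{(h)}(x)|\le(h-1)!\,(d/h)^{h-1}\,Cd\,(1+h)^4e^{Ch}\br{dx}^{-4}\le\rho^h\br{dx}^{-3},
\]
where $\rho=Cd\ge d$. For a power series $A$, let $\|A\|_\rho=\sum_{h\le d}|[z^h]A|\rho^h$. This seminorm is submultiplicative, so $\|e^A\|_\rho\le e^{\|A\|_\rho}$. Whenever $A(0)=1$, we have shown that
\begin{equation}\label{eq:op}
|A(\partial)Q_d(x)-\ind{x\le0}|\le C\|A\|_\rho\br{dx}^{-3}\qquad(|x|\le2D_1).
\end{equation}

\emph{Size of $P=P_{B,d}$.} Let $\hat A(z)=\exp(-\sum_{a\in B}\hat\kappa_a(z/k))$. Lemma \ref{lem:noise} gives $\|\hat A\|_t\le e^{Ct^2/k}$ for $t\le c'k$, where $c'\le1$ is a constant. If $\rho\le c'k$, this yields $\|\hat A\|_\rho\le e^{C\psi}$. Otherwise $\|\hat A\|_\rho\le(\rho/(c'k))^de^{Ck}\le e^{C\psi}$ as well. So \eqref{eq:op} proves \eqref{eq:S1} on $[-2D_1,2D_1]$. A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded by $(2|y|)^d$ for $|y|\ge1$, by Chebyshev's extremal property. Therefore
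\begin{equation}\label{eq:growth}
|P(x)|\le Ce^{C\psi}(|x|/D_1)^d\qquad(|x|\ge2D_1).
\end{equation}

\emph{Mean of $P$.} Taylor's formula gives $\E P(x+\bar\xi)=A(\partial)Q_d(x)$ with $A(z)=\exp(\sum_{a\in B}(\kappa_a-\hat\kappa_a)(z/k))$. The series in the exponent starts at degree two. By Lemma \ref{lem:noise},
\[
\log\|A\|_\rho\le k\sum_{h=2}^d\Big(\frac{Cd}{kT}\Big)^h+N^{-1/4}k\sum_{h=2}^d\Big(\frac{Cd}k\Big)^h
\le\frac{Cd_0^2}{T^2}+CN^{-1/4}\frac{d^2}k\Big(1+\frac{Cd}k\Big)^d .
\]
The first term is $o(1)$. The second is at most $CN^{-1/4}e^{C\psi}\le1$ if the constant in $\psi\le c\lambda$ is small. By \eqref{eq:op}, the bound \eqref{eq:S2} holds with $P$ in place of $S_{B,d}$.

\emph{Truncation.} Let $|x|\le D_1$ and $R\ge2D_1$. If $|x+\bar\xi|>R$, then $|\bar\xi|>R/2$. Also $(|x+\bar\xi|/D_1)^d\le e^{d|\bar\xi|}$, and $\bar\xi$ is sub-Gaussian with parameter $\sigma/\sqrt k$. By \eqref{eq:growth} and Cauchy--Schwarz,
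\[
\E|S_{B,d}-P|(x+\bar\xi)\le C\exp(Cd^2/k-ckR^2).
\]
If $d\le c_3k$ with $c_3$ small, this is at most $Ce^{-d}$. Otherwise $kR^2\ge C_3^2(d+d^2/k)$, and the same bound holds for large $C_3\ge2D_1$. Since $e^{-d}\le C\br{dx}^{-3}$, this proves \eqref{eq:S2}.

It remains to check \eqref{eq:S1} for $2D_1<|x|\le R$. This range occurs only if $d>c_3k$. Then $R^d\br{dR}^3\le Ce^{C\psi}$, and \eqref{eq:growth} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:upper} in Scenario 1}\label{app:B}

\subsection{Support Lemmas on the Pilot and the Parameters}

\begin{lemma}\label{lem:pilot}
For a suitable $C_4$, with probability $1-O(N^{-2})$ we have $|\tilde g_i(v)-g_i(v)|\le C'/d_0$ for all $i$ and $v$, where $C'$ is a constant.
\end{lemma}
\begin{proof}
Use Lemma \ref{lem:step} with one row and degree $d_0$, so that $\psi=o(\lambda)$. Integrating \eqref{eq:S2} over $U$ shows that $\tilde F_i(z)$ has bias $O(1/d_0)$. By \eqref{eq:S1} and (F1) with $x=x_0$, its deviation is at most $N^{-1/3+o(1)}$, simultaneously over rows and grid points. So $|\tilde F_i-F_i|\le\varepsilon:=C_4/d_0$ on the grid, for a large $C_4$. It follows that $g_i(v'-\varepsilon)\le\tilde g_i(v)\le g_i(v'+\varepsilon)+2D/d_0$. Finally, $|v-v'|\le2\varepsilon$.
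\end{proof}

We condition also on block 2, assume this bound, and set $C_5=C'+L+1$. From now on $k$ and $d$ are as in Algorithm \ref{alg:1}, $\nu=\nu_q$, and
\[
V=\pi_k^{-1}e^{(C_1+2)\psi}.
\]

\begin{lemma}\label{lem:par}
For small $c_1$, the pair $(k,d)$ meets the conditions of Lemma \ref{lem:step}. Moreover, $d_0\le d\le N^{1/3}$ and $Vd\le C\nu^{1/3}$.
\end{lemma}
\begin{proof}
Since $mp\ge1$ and $m\ge\lambda^{3/4}$, we have $K\ge\lambda^{3/4}$. By \eqref{eq:dstar}, $d/\sqrt k\le C\lambda^{5/8}\le d_0$. If $K\le\sqrt\nu$, then $\Lambda\asymp\lambda$ and $d_*\ge c\lambda^{7/8}$. Otherwise $d_*\ge\nu^{1/4}$. In both cases $d\ge d_0$, and clearly $d\le\nu^{1/3}$.

By \eqref{eq:dstar} again, $1+d_*/K\le(1+\sqrt{\Lambda/K})^2$. Concavity of the logarithm then gives
\[
\psi\le\frac Kk\,c_1d_*\log(1+d_*/K)\le400c_1\Lambda .
\]
Choose $c_1$ so small that Lemma \ref{lem:step} applies and $V\le\pi_k^{-1}e^{\Lambda/100}$.

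If $mp\ge\lambda$, then $k\le mp/50$, so $\pi_k\ge1/2$ by the Chernoff bound. Now \eqref{eq:cases} gives $Vd\le C\nu^{1/3}$. If $t=\lambda/(mp)>1$, then $K\le3\lambda/\log(e+t)$, and \eqref{eq:pi} gives $\log(1/\pi_k)\le k\log(1+t)\le0.03\lambda$. In that case $d\le C\lambda$, so $Vd\le N^{1/10}\le\nu^{1/3}$.
\end{proof}

\subsection{Support Lemma to Control the Bias and Variance of $Y_\eta$}

\begin{lemma}\label{lem:Y}
We have $|Y_\eta|\le CV$. There are points $u_\eta\in\R$ such that, for $u\in[0,1]$,
\begin{align*}
\big|\E[Y_\eta\mid U=u]-\ind{u\le u_\eta}\big|&\le C\br{d(u-u_\eta)}^{-3},\\
\E\big[(Y_\eta-\pi_k^{-1}\chi_k\ind{u\le u_\eta})^2\mid U=u\big]^{1/2}&\le CV\br{d(u-u_\eta)}^{-3}.
\end{align*}
Every $u\in[0,1]$ is within $1/(ld)$ of some $u_\eta$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:S1}. Extend each $g_a$ continuously to $\R$ with slope $l$. For $\eta=(v,y)$ and $B\subset I$, put
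\[
x_B(u)=\frac1{|B|}\sum_{a\in B}\big(g_a(u)-\tilde g_a(v)-y\big).
\]
Then $|x_B|\le D_1$ on $[0,1]$. Let $u_\eta$ be the zero of $x_I$. Since $|x_I(v)|\le C/d_0$, we have $|u_\eta-v|\le C/d_0$. So at $u_\eta$ every summand is $O(1/d_0)$, and the summands average to zero over $I$. By (F2), $X=x_{B_k}(u_\eta)$ is sub-Gaussian with parameter $C/(d_0\sqrt k)\le C/d$, given $\chi_k=1$. Hence, given $\chi_k=1$,
\begin{equation}\label{eq:mom}
\E\br{dX}^3\le C,\qquad \E\br{d(X+\bar\xi)}^6\le C(1+d^2/k)^3\le Ce^{3\psi}.
\end{equation}
For real $f,x,t$ and $A\ge0$, we have the implication
\begin{equation}\label{eq:shift}
|f-\ind{x+t\le0}|\le A\br{d(x+t)}^{-3}\ \Longrightarrow\ |f-\ind{x\le0}|\le(A+1)\br{dt}^3\br{dx}^{-3}.
\end{equation}
Indeed, $\br{dx}\le\br{dt}\br{d(x+t)}$, and the indicators can differ only if $|t|\ge|x|$. Take $x=x_{B_k}(u)-X$, which has the sign of $u-u_\eta$ and modulus at least $l|u-u_\eta|$. Apply \eqref{eq:shift} to \eqref{eq:S2} with $t=X$, and to \eqref{eq:S1} with $t=X+\bar\xi$. Averaging with \eqref{eq:mom} gives the two displayed bounds.

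For the last claim, choose the grid point $v$ nearest to $u$. The mean of $g_a(u)-\tilde g_a(v)$ over $I$ has modulus at most $(C'+L)/d_0$. So some allowed $y$ gives $|x_I(u)|\le1/d$.
\end{proof}

\subsection{Completing the Proof}

\paragraph{Calibration.} By Lemma \ref{lem:Y}, $\E Y_\eta$ is within $C/d$ of the projection of $u_\eta$ on $[0,1]$. There are $O(d)$ pairs $\eta$. By (F2) and Lemma \ref{lem:par}, with probability $1-O(N^{-2})$ all of them satisfy $|\hat u_\eta-\E Y_\eta|\le CV\sqrt{\lambda/N}\le1/d$. So the projection of $u_{\eta_t}$ is within $C/d$ of $t/J$, with $C$ independent of $c_2$. For small $c_2$ the projection lies in $(0,1)$, and therefore $|u_{\eta_t}-t/J|\le C/d$.

Condition on block 3, and put $\bar W_t(u)=\E[W_t\mid U=u]$. We have $\E W_t=1/J+O(1/d)$. For small $c_2$, Lemma \ref{lem:Y} now yields
\begin{equation}\label{eq:W}
\E W_t\ge\frac1{2J},\qquad |W_t|\le CV,\qquad |\bar W_t(u)|+V^{-1}\E[W_t^2\mid U=u]^{1/2}\le C\br{Ju-t}^{-3}.
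\end{equation}

\paragraph{Regression.} Fix $i\notin I$. The error $\xi_i$ is centered and independent of $U$ and the $W_t$. So
\[
\big|\E[(Z_i-g_i(t/J))W_t]\big|\le L\int_0^1|u-t/J|\,|\bar W_t(u)|\,du\le C/J^2 .
\]
Define the deviations
\[
\varepsilon_t=(\hat E_{4,i}-\E)[(Z_i-g_i(t/J))W_t],\qquad \varepsilon'_t=(\hat E_{4,i}-\E)[W_t].
\]
For a unit vector $\alpha\in\R^{J-2}$, let $\Gamma=\sum_t|\alpha_t||W_t|$. Then $\Gamma\le CV\sqrt J$. By \eqref{eq:W} and the inequalities of Minkowski and Cauchy--Schwarz,
\[
\E\Gamma^2\le CV^2\int_0^1\Big(\sum_t|\alpha_t|\br{Ju-t}^{-3}\Big)^2du\le CV^2/J .
\]
The statistics averaged in $\alpha\cdot\varepsilon$ and $\alpha\cdot\varepsilon'$ are bounded by $(|\xi_i|+D_1)\Gamma$, a product of independent factors. So (F1) applies with $v=CV/\sqrt J$ and $b=CV\sqrt J$. For $x\le8N^{1/3}$ we have $J^2x\le8N$, and thus
\[
|\alpha\cdot\varepsilon|+|\alpha\cdot\varepsilon'|\le CV\sqrt{x/(JN)}\quad\text{with probability at least }1-4e^{-x}.
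\]
Use this for the coordinate vectors with $x=x_0$. Use it also for a $\frac12$-net of the unit sphere, of size at most $5^J$, with $x=x_0+2J$. With probability $1-O(N^{-2})$, for all rows,
\[
\max_t(|\varepsilon_t|+|\varepsilon'_t|)\le CV\sqrt{x_0/(JN)},\qquad \Big(J\sum_t\varepsilon_t^2\Big)^{1/2}\le CVN^{-1/3}\le C/J .
\]
Since $VJ\le CN^{1/3}$, we get $J\max_t|\varepsilon'_t|\le CJ^{-1/2}=o(1)$. Every denominator in Step 4 is therefore at least $1/(4J)$, and
\[
|\hat g_{it}-g_i(t/J)|\le C/J+4J|\varepsilon_t| .
\]
For $q=2$ this gives $\|\hat g_i-g_i\|_{L^2[0,1]}\le C/J$. For $q=\infty$, Lemma \ref{lem:par} gives $J|\varepsilon_t|\le CV\sqrt{J/\nu_\infty}\le C/J$, so $\sup|\hat g_i-g_i|\le C/J$.

\paragraph{Passing to distribution functions.} If $\sup|\hat g_i-g_i|\le\delta$, then $F_i(z-\delta)\le\hat F_i(z)\le F_i(z+\delta)$, and so $\|\hat F_i-F_i\|_\infty\le\delta/l$.

For $q=2$, let $\hat g_i^\uparrow$ be the increasing rearrangement of $\hat g_i$, which is the quantile function of $\hat F_i$. Write $(\hat F_i(z)-F_i(z))^2$ as the integral of $2|u-F_i(z)|$ over $u$ between $F_i(z)$ and $\hat F_i(z)$. Up to a null set, these are the pairs $(u,z)$ with $z$ between $g_i(u)$ and $\hat g_i^\uparrow(u)$. Also $|u-F_i(z)|\le|z-g_i(u)|/l$. Fubini's theorem and the rearrangement inequality give
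\[
\|\hat F_i-F_i\|_2^2\le l^{-1}\|\hat g_i^\uparrow-g_i\|_{L^2[0,1]}^2\le l^{-1}\|\hat g_i-g_i\|_{L^2[0,1]}^2 .
\]
Since $1/J\le C\Delta(\nu_q)$ and the total failure probability is $O(N^{-2})$, the proof is complete. \qed

\section{Proof of Theorem \ref{thm:upper} in Scenario 2}\label{app:C}

\subsection{Helper Lemma}
\begin{lemma}\label{lem:pair}
Suppose that the moments of total degree at most $r$ of two pair models differ by at most $r^{-2r}$. Then the distribution functions of their first signals differ uniformly by at most $C/r$.
\end{lemma}
\begin{proof}
We may assume that $r$ is large. A tilde marks the second model. Put $H(s,t)=\E e^{sg_1(U)+tg_2(U)}$ and $G(s,t)=\E e^{sZ_1+tZ_2}$. Following \cite{GLL}, consider
\[
\Phi(s,t)=H(s,t)\tilde H(s,0)\tilde H(0,t)-\tilde H(s,t)H(s,0)H(0,t).
\]
Near the origin, $\Phi$ equals the same expression in $G,\tilde G$ multiplied by $e^{-\kappa_1(s)-\tilde\kappa_1(s)-\kappa_2(t)-\tilde\kappa_2(t)}$. Use the submultiplicative seminorm $\|f\|=\sum_{a+b\le r}|[s^at^b]f|\rho^{a+b}$, with $\rho$ a small constant. All the factors have bounded seminorm, and $\|G-\tilde G\|\le Cr^{-2r}$. Thus $\|\Phi\|\le Cr^{-2r}$.

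Let $\tau=r/(4e^3D)$, and let $s,t$ be complex with $|s|,|t|\le\tau$. The terms of $\Phi$ of degree at most $r$ sum to at most $Cr^{-2r}(\tau/\rho)^r\le Ce^{-2r}$ in modulus. Each of the two products in $\Phi$ is the moment generating function of a random vector in $[-2D,2D]^2$. So the remaining terms contribute at most $2\sum_{h>r}(4D\tau)^h/h!\le Ce^{-2r}$.

Set $X=g_1(U)$ and $Y=g_1(U_\tau)$, where $U_\tau$ has density proportional to $e^{\tau g_2(u)}$. Define $\tilde X,\tilde Y$ likewise, and take all four independent. Since $\Pb(U_\tau<1-t)\le e^{-l\tau t}$,
\begin{equation}\label{eq:conc}
\E|Y-\E Y|+\E|\tilde Y-\E\tilde Y|\le C/r .
\end{equation}
Divide $\Phi(s,\tau)$ by $H(0,\tau)\tilde H(0,\tau)\ge e^{-2D\tau}\ge e^{-r}$. The quotient is
\[
f(s)=\E e^{s(\tilde X+Y)}-\E e^{s(X+\tilde Y)},
\]
and $|f|\le Ce^{-r}$ on $|s|\le\tau$. As $f(0)=0$, Schwarz's lemma gives $|f(s)|\le Ce^{-r}|s|/\tau$.

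The density of $X+\tilde Y$ is at most $1/l$. By (F3), the distribution functions of the two sums differ by at most $C/r$. The noise is centered, so $|\E X-\E\tilde X|\le r^{-2r}$. Together with the bound on $f'(0)$, this gives $|\E Y-\E\tilde Y|\le C/r$. The distribution functions of $X$ and $\tilde X$ are $1/l$-Lipschitz. By \eqref{eq:conc}, replacing both $Y$ and $\tilde Y$ by the constant $\E Y$ therefore changes the distribution functions of the sums by at most $C/r$. The claim follows.
\end{proof}

\subsection{Completing the Proof}
The statistics in Algorithm \ref{alg:2} are unbiased for the true moments. Their variances are at most $(Cr)^r/(np^2)\le\lambda N^{-49/50}$. By Chebyshev's inequality and a union bound, all are within $N^{-1/8}$ of their means, except with probability at most $m(r+1)^2\lambda N^{-0.73}\le N^{-2/3}$. On this event the algorithm finds a pair model for every row, and its moments are within $3N^{-1/8}\le r^{-2r}$ of the true ones. Lemma \ref{lem:pair} gives uniform error $O(\log\lambda/\lambda)$. Finally, $K\le\lambda^{3/4}$ and $\Lambda\asymp\lambda$, so $\Delta(\nu_q)\ge c\log\lambda/\lambda$ for both values of $q$. \qed

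\section{Some Known Facts from Literature}\label{app:D}

\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality} \cite[Theorem 2.10]{BLM}, applied to $M_iY/p$. Suppose that the column statistic $Y$ is independent of $M_i$, and that $\E|Y|^h\le h!\,v^2b^{h-2}$ for all integers $h\ge2$. Then, with probability at least $1-2e^{-x}$,
\[
|\hat E_{s,i}[Y]-\E Y|\le C\big(v\sqrt{x/N}+bx/N\big).
\]
\item[(F2)] \emph{Hoeffding's inequality} \cite{Hoe}. Let $X$ be the centered mean of $k$ variables with values in $[-a,a]$, either independent or drawn without replacement from a finite population. Then $\E e^{tX}\le e^{t^2a^2/(2k)}$ for all real $t$.
\item[(F3)] \emph{Esseen's smoothing inequality} \cite[XVI.3]{Fel}. Let $F,G$ be distribution functions with finite means and characteristic functions $\phi_F,\phi_G$. If $G$ has a density bounded by $a$, then for every $\tau>0$,
\[
\sup|F-G|\le\frac1\pi\int_{-\tau}^\tau\frac{|\phi_F(t)-\phi_G(t)|}{|t|}\,dt+\frac{24a}{\pi\tau}.
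\]
\end{enumerate}

\end{document}
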